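# Random Forest Prediction Intervals Trained and Calibrated on One Spatial Realization at Fixed Sites

Claude

*Autonomous unpublished manuscript*

## Abstract

A spatial random forest is usually trained and calibrated on one realization of a field, at sites that were not chosen at random. We prove a transfer principle for this setting. For every isotropic field in dimension at least two, sites resampled with area weights from a dense fixed design behave, together with the target, like a conditionally i.i.d. sample. This holds for every algorithm of bounded o-minimal complexity, with an error that is polynomial in the relative gap size of the design. No mixing, moment, smoothness or nugget condition is needed. As a consequence, the out-of-bag interval of a subsampled CART forest is asymptotically valid at each fixed location, without data splitting and however the sites cluster. We also construct an interval with finite-sample coverage for all isotropic fields whose length attains the kriging rate for Matérn fields of unknown smoothness. In contrast, cross-validation of a learner fitted to all sites can have coverage near zero on every planar design.

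## 1 Introduction

Out-of-bag errors allow a random forest to supply prediction intervals without a separate calibration sample. Johansson *et al.* [13] and Zhang *et al.* [27] used their empirical quantiles, and Lu and Hardin [17] introduced local weights. For exchangeable data, guarantees are available through the jackknife+ [2, 16] and through algorithmic stability [1, 24]. Jun, Nettleton and Zhu [14] brought this approach to spatial data, using the generalized least squares forest of Saha *et al.* [22]. Their consistency statement assumes β-mixing errors, an additive mean and regularly spaced sites, among other conditions. They leave more general sampling designs open.

In geostatistics, however, the sites are fixed and often clustered, and the covariates are themselves spatially dependent. A single realization must serve for both fitting and calibration. Existing guarantees rely on random sampling [18, 19], local regularity under infill [19], mixing [3, 12], or a correct covariance and an elliptical law [23]. Methods based on group invariance [9] need the group to act on the data vector, and an irregular design has no symmetries.

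We show that under isotropy alone, resampling the sites can replace random sampling of the locations, for a general class of algorithms. The main difficulty is that the predictor is learned from the realization on which it is evaluated. For a score fixed in advance, only averages of one function over the sites matter. Random rigid motions smooth such averages, by a classical Fourier argument [15, 20]. A trained predictor couples several sites, and this smoothing already fails for a fixed group of three (Proposition 4.1).

Two steps overcome this difficulty. Resampling produces a product measure, so sites can be replaced by random locations one at a time. Brackets chosen for the realized map then make each replacement uniform over whatever the learner has extracted from the other sites. The proof uses Calderón's transference method [5] and cell decompositions from model theory [6, 7].

Section 2 presents the transfer principle and the out-of-bag interval. Section 3 treats interval length. Section 4 gives applications to spatial cross-validation and systematic sampling, and Section 5 discusses limitations. Formal assumptions and proofs are in the Appendix.

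## 2 Methods

### 2.1 Random Forest Point Prediction at Fixed Sites

Let $Z(s)=(X(s),Y(s))\in\mathbb R^{p+1}$, $s\in\mathbb R^d$, $d\ge2$, be a field whose law is invariant under translations and rotations (Assumption 1). We observe $Z$ at distinct nonrandom sites $s_1,\dots,s_n$, and $X$ at a nonrandom target $s_0$. For some scale $\ell$, every point of $s_0+[-\ell,\ell]^d$ lies within $\eta\ell$ of a site (Assumption 2). This is the only condition on the design.

Draw $U$ uniformly on $[0,1]^d$, and define the window

$$W=c+[0,\ell]^d,\qquad c=s_0-\ell U .$$

The feature vector and the observation at $s$ are

$$z(s)=\big((s-c)/\ell,\;X(s)\big)\in\mathbb R^q,\qquad o(s)=(z(s),Y(s)),\qquad q=d+p .$$

We write $z_i,Y_i,o_i$ for their values at $s_i$. Let $\pi_i$ be the fraction of $W$ whose nearest site is $s_i$, with ties broken by index.

Local forests appear in Georganos *et al.* [10], and randomized localization in Hore and Barber [11]. The $\pi_i$ are the classical polygonal declustering weights. Burt *et al.* [4] analyze related weights for a fixed predictor under a Lipschitz condition.

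**Algorithm 1: Area-weighted random forest point prediction**

**Input:** the data, the target, a window side $\ell$, a subsample size $k$, and a number of trees $B$.

**Procedure:**

1. Draw $U$ and compute $\pi_1,\dots,\pi_n$.
2. For $b=1,\dots,B$, draw indices $i_1,\dots,i_k$ independently from $\pi$, draw a seed $\theta_b$, and grow the tree $g_b=g(\,\cdot\,;o_{i_1},\dots,o_{i_k};\theta_b)$.

**Output:** $\hat m=B^{-1}\sum_{b=1}^B g_b$.

### 2.2 Resampled Sites as a Random Design

Given the field and the window, let $P$ be the law of $o(s)$ for $s$ uniform in $W$, and let

$$\hat P=\sum_{i=1}^n\pi_i\delta_{o_i}.$$

A random survey of the window would sample from $P$. Algorithm 1 samples from $\hat P$. These measures are mutually singular, so some restriction on the events being compared is necessary.

Call a set *tame* if it is definable in the real exponential field. This means that it is built from polynomial and exponential inequalities by finitely many Boolean operations and projections. A function is tame if its graph is. A tame family $\{A_a\}$ consists of the sections of one tame set, indexed by a finite-dimensional parameter $a$.

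For a fixed sample size and seed, a rule is tame if it uses a bounded number of arithmetic operations, comparisons, roots, exponentials, logarithms and finite-dimensional optimizations, with tame conventions for ties. Examples include CART, the generalized least squares trees of [22] with exponential covariance, and kriging with that covariance fitted by maximum likelihood.

**Theorem 2.1** *Suppose Assumptions 1 and 2 hold. The constants $C,\gamma>0$ below depend only on the tame set or family and on the dimensions. They do not depend on the field, the sites or $\ell$.*

*(a) For every tame family of sets $A_a\subset(\mathbb R^{q+1})^k$,*

$$\mathbb E\sup_a\big|\hat P^k(A_a)-P^k(A_a)\big|\le C\eta^\gamma .$$

*(b) Draw $i_1,\dots,i_k$ independently from $\pi$. For every tame $A\subset(\mathbb R^{q+1})^{k+1}$,*

$$\Big|\Pr\{(o_0,o_{i_1},\dots,o_{i_k})\in A\}-\mathbb E\,P^{k+1}(A)\Big|\le C\eta^\gamma .$$

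*(c) Suppose also that $Z$ is ergodic under translations. As $\ell\to\infty$ and $\eta\to0$, the probability in (b) tends to $P_\infty^{k+1}(A)$, where $P_\infty$ is the product of the uniform law on $[0,1]^d$ and the law of $Z(0)$.*

By (b), a tame rule with coverage at least $1-\alpha$ for all i.i.d. data has coverage at least $1-\alpha-C\eta^\gamma$ at the fixed location $s_0$, when run on resampled sites. The rule may fit a mean, estimate a covariance, krige residuals and tune itself on those same observations. Thus the guarantees of full and split conformal prediction, the jackknife+ and the jackknife+-after-bootstrap all transfer. By (c) and a diagonal argument, i.i.d. limits for probabilities of tame events also transfer when $k$ grows slowly enough.

### 2.3 Out-of-Bag Prediction Interval at Fixed Sites

We next allow the number of trees to be arbitrarily large. Every site with positive weight can then serve for both training and calibration.

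**Algorithm 2: Area-weighted out-of-bag prediction interval**

**Input:** the forest of Algorithm 1, a level $\alpha\in(0,1)$, and a margin $\varepsilon\in(0,1]$.

**Procedure:**

1. Let $\hat m^{(i)}$ average the trees whose subsample omits $i$. If there are none, set $\hat m^{(i)}=\hat m$.
2. Compute $\hat F(e)=\sum_i\pi_i\mathbf 1\{Y_i-\hat m^{(i)}(z_i)\le e\}$ and $\hat Q_\beta=\inf\{e:\hat F(e)\ge\beta\}$.
3. Let $D$ be the difference between the largest and smallest $Y_i$ with $\pi_i>0$.

**Return** $I=\hat m(z_0)+[\hat Q_{\alpha/2}-\varepsilon D,\ \hat Q_{1-\alpha/2}+\varepsilon D]$.

The margin accommodates ties, as in the inflated intervals of [1, 2]. The quantity estimated by $\hat F$ is the true error distribution of the fitted forest over the window,

$$F(e)=P\{(z,y):y-\hat m(z)\le e\}.$$

Call Algorithm 2 *$\rho$-valid* if, for every $\alpha$ and every field and design satisfying Assumptions 1 and 2,

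$$\Pr\big\{F(e-\varepsilon D)-\rho\le\hat F(e)\le F(e+\varepsilon D)+\rho\ \text{ for all }e\big\}\ge1-\rho, \tag{1}$$

$$\Pr\{Y(s_0)\in I\}\ge1-\alpha-\rho. \tag{2}$$

The next theorem requires only a tame base learner whose predictions stay within the range of its training responses (Assumption 3). The learner need not be consistent.

**Theorem 2.2** *(a) Fix a base learner satisfying Assumption 3, together with $k$, $\varepsilon$ and $\rho>0$. There are $\eta_0>0$ and $B_0$ such that Algorithm 2 is $\rho$-valid whenever $\eta\le\eta_0$ and $B\ge B_0$.*

*(b) For CART trees there are $C,\gamma>0$, depending only on $d$ and $p$, such that for all $k\le\eta^{-\gamma}$ and all $B$, Algorithm 2 is $\rho$-valid with*

$$\rho=C\varepsilon^{-1/2}\big(\eta^\gamma+B^{-1/4}\big).$$

For $N$ evenly spread sites in the window, $\eta$ is of order $N^{-1/d}$, so the subsample size may grow polynomially in $N$. Taking $\varepsilon=\eta^\gamma$ and $B\ge\eta^{-4\gamma}$ makes both $\varepsilon$ and $\rho$ polynomially small. Adding clusters of sites never increases $\eta$.

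## 3 Efficiency Results

Without a nugget, kriging errors shrink at a rate determined by the smoothness of the field. Theorem 2.1 allows an interval to attain this rate while remaining valid for all isotropic fields. No covariates are used in this section.

Fix $\alpha$ and an integer $r\ge0$. Let $k_1$ be the dimension of the space of polynomials on $\mathbb R^d$ of degree at most $r$, and put $k_2=\lceil3/\alpha\rceil$. The interpolation determinant at $k_1$ independent uniform points of $[0,1]^d$, in the monomial basis, is almost surely nonzero. Choose $\lambda>0$ so that its absolute value is below $\lambda$ with probability at most $\alpha/3$.

**Algorithm 3: Resampled local polynomial interval**

**Procedure:**

1. Draw $U$, and then draw $k_1+k_2$ indices independently from $\pi$.
2. If the determinant at the first $k_1$ rescaled locations is below $\lambda$ in absolute value, return $\{0\}$.
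3. Otherwise, interpolate those responses by a polynomial $\hat f$. Let $M$ be its largest absolute error at the remaining $k_2$ draws.

**Return** $[\hat f(U)-M,\ \hat f(U)+M]$.

**Theorem 3.1** *There is $\eta_0=\eta_0(d,r,\alpha)>0$ with the following properties. Suppose Assumption 2 holds with $\eta=\eta_0$, and write $h=\eta_0\ell$.*

*(a) Algorithm 3 covers $Y(s_0)$ with probability at least $1-\alpha$ for every field satisfying Assumption 1.*

*(b) Let $Y$ be the sum of a constant, a centered stationary Gaussian field $w$, and independent $N(0,\tau^2)$ noise, where $\tau\ge0$. Suppose the spectral density of $w$ lies between two positive multiples of $(1+|\omega|)^{-2\kappa-d}$, with $0<\kappa<r+1$. Then the expected length is at most $C(h^\kappa+\tau)$.*

*(c) Under the law in (b), let $h_0=\min\{1,\min_i|s_i-s_0|\}>0$. Every interval with coverage at least $1-\alpha$, even one that knows this law, has expected length at least $C^{-1}(h_0^\kappa+\tau)$.*

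*Here $C$ depends only on $d,r,\alpha,\kappa$ and the two spectral constants.*

The spectral condition includes Matérn fields of smoothness $\kappa$. When the target's distance to the nearest site is comparable to $h\le1$, validity over all isotropic fields therefore costs only a constant factor over oracle kriging. The algorithm uses neither $\kappa$ nor $\tau$.

## 4 Applications

### 4.1 Spatial Cross-Validation

A common alternative fits the learner to all sites and chooses validation folds to resemble the prediction task, as in nearest neighbor distance matching [21]. Isotropy alone cannot justify this approach.

A *cross-validation interval* adds to the full-data prediction the $\alpha/2$ and $1-\alpha/2$ quantiles of a weighted collection of validation errors. Each error is made at a site by the learner trained on at least two other sites. The training sets and weights may depend on the design and the target, but not on the field.

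**Proposition 4.1** *Let $d=2$, $p=3$ and $0<\delta<1/2$. There is a tame learner with the following property. For every design with $n\ge3$ and all but finitely many targets, some isotropic field gives every cross-validation interval coverage at most $6\delta/\alpha$. The learner is a Lipschitz function of the covariates at the prediction point and its two nearest training sites.*

This learner is artificial. Nevertheless, by Theorem 2.1(b), split conformal prediction with the same learner on resampled sites is valid up to $C\eta^\gamma$.

### 4.2 Systematic Sampling of Nonstationary Maps

The survey itself can supply the isotropy.

**Corollary 4.2** *Let $(X,Y)$ be any Borel map on $[0,1)^d$. Observe it on a cubic grid with uniformly random origin and orientation, and with spacing at most $2\eta\ell/\sqrt d$. Apply Algorithm 2 or 3 at each target, using the axes of the grid. Then the coverage bound of Theorem 2.2 or Theorem 3.1(a), respectively, holds for the expected fraction of the map that is covered, with an additional boundary loss of at most $2d(\sqrt d+1)\ell$.*

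## 5 Conclusion

For isotropic fields, area-weighted resampling lets a dense fixed design stand in for a random one, even when the predictor is learned from the same realization. This gives out-of-bag intervals without splitting or mixing, and finite-sample intervals at the kriging rate.

The results have limits. Coverage is conditional on the sites and the target location, but it averages over the field, the target covariates and the algorithm's randomization. The exponents obtained are small, so the bounds do not yield practical tuning rules. Each tree must see a small fraction of the sites in its window. In particular, we do not prove validity of the full-bootstrap algorithm of [14]. The largest subsample size for which CART forests remain uniformly valid is an open question.

## A Appendix

### A.1 Theoretical Results

We state the assumptions, prove Theorems 2.1 and 2.2, and then prove the three lemmas they use. The randomness of the algorithms is independent of the field. The constant $C$ may change from line to line.

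**Assumption 1 (ISOTROPY)** *The field $Z$ on $\mathbb R^d$, $d\ge2$, is jointly measurable. Its finite-dimensional distributions are invariant under translations and rotations.*

The coverage bounds also allow a nugget, or covariates drawn independently at each site. Suppose $Z(s)=\Psi(Z'(s),V_s)$, where $\Psi$ is Borel, $Z'$ satisfies Assumption 1, and the $V_s$ are i.i.d. and independent of $Z'$. Replace $V_s$ by i.i.d. labels on the cells of an independent, randomly rotated and shifted cubic grid. The resulting field satisfies Assumption 1. As the mesh tends to zero, its law at $s_0,\dots,s_n$ converges in total variation to that of $Z$. The bounds are uniform over fields, so they pass to the limit.

**Assumption 2 (SAMPLING SITES)** *For some $\ell>0$ and $\eta\in(0,1]$, every point of $s_0+[-\ell,\ell]^d$ is within distance $\eta\ell$ of one of $s_1,\dots,s_n$.*

Only the ratio of gap size to window size matters. Infill and expanding domains are both covered.

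**Assumption 3 (BASE LEARNER)** *The seed $\theta$ takes finitely many values. For each value, $g$ is a tame function of the prediction point and the $k$ observations. It lies between the smallest and largest of their responses.*

Clipping enforces the last condition for any tame learner. By CART we mean the following learner.

- Candidate cuts are midpoints between consecutive distinct feature values in a node, along coordinates selected by the seed.
- The cut with the largest reduction in the sum of squares is used. Ties are resolved by coordinate and rank.
- Splitting stops at a prescribed node size, or when no candidate gives a reduction.
- Each leaf predicts its mean response.

#### Proof of Theorem 2.1

Condition on $U$ and put $Z_c(u)=Z(c+\ell u)$. This field satisfies Assumption 1 and has the same finite-dimensional distributions as $Z(\ell\,\cdot)$. For $u\in[0,1]^d$, let $c+\ell Tu$ be the site nearest to $c+\ell u$. Then $|Tu-u|\le\eta$. The measures $P$ and $\hat P$ are the laws of $(u,Z_c(u))$ and $(Tu,Z_c(Tu))$ for uniform $u$.

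By Fubini's theorem, the finite-dimensional distributions of $Z_c$ determine the joint moments of integrals of bounded functions against $P$, $\hat P$ and $\delta_{o_0}$. They therefore determine the law of $(P,\hat P,o_0)$. Tame sets are Borel, so the suprema below are universally measurable functions of these measures.

**Reduction to one draw.** We have

$$\hat P^k-P^k=\sum_{j=1}^k\hat P^{j-1}\otimes(\hat P-P)\otimes P^{k-j}. \tag{3}$$

The sections of $A_a$ in its $j$th argument form a tame family, indexed by $a$ and the other $k-1$ arguments. The $j$th term of (3), evaluated at $A_a$, is bounded in absolute value by the supremum of $|\hat P-P|$ over this family. It suffices to prove (a) for $k=1$.

**Reduction to a fixed map.** Let $\mu$ be the image under $T$ of Lebesgue measure on $[0,1]^d$, minus that Lebesgue measure. It is supported in the closed ball $\mathbb B_R$ of radius $R=\sqrt d+1$ about the origin. For a Borel map $f:\mathbb R^d\to\mathbb R^{p+1}$, put

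$$\Phi(f)=\sup_a\big|\mu\{u:(u,f(u))\in A_a\}\big| .$$

We must bound $\mathbb E\,\Phi(Z_c)$. Let $Gu=x+\Theta u$, where $x$ is uniform in $\mathbb B_R$ and $\Theta$ is an independent uniform rotation. Take $G$ independent of the field. Invariance gives

$$\mathbb E\,\Phi(Z_c)=\mathbb E\,\mathbb E_G\Phi(Z_c\circ G)\le\sup_f\mathbb E_G\Phi(f\circ G).$$

**Bounding the discrepancy of a fixed map.** Fix $f$. The sets

$$A'_{a,G}=\{(t,y):(G^{-1}t,y)\in A_a\},\qquad t\in\mathbb R^d,\ y\in\mathbb R^{p+1},$$

form a tame family indexed by $(a,G)$. Apply Lemma A.1 to this family and to the law of $(t,f(t))$ for $t$ uniform in $\mathbb B_{2R}$. Pull the brackets back by $t\mapsto(t,f(t))$.

We obtain at most $C\delta^{-2v}$ pairs $E_j^-\subset E_j^+\subset\mathbb B_{2R}$ with $\operatorname{vol}(E_j^+\setminus E_j^-)\le C\delta$. This list depends on $f$ but not on $G$. For every $(a,G)$, the set

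$$E=\{t\in\mathbb B_{2R}:(t,f(t))\in A'_{a,G}\}$$

lies between the two members of some pair. Since $\mu$ is a positive measure minus Lebesgue measure on the cube,

$$\mu(G^{-1}E_j^-)-C\delta\le\mu(G^{-1}E)\le\mu(G^{-1}E_j^+)+C\delta .$$

Because $G\mathbb B_R\subset\mathbb B_{2R}$, the supremum of $|\mu(G^{-1}E)|$ over $a$ equals $\Phi(f\circ G)$. Lemma A.2 now gives

$$\mathbb E_G\Phi(f\circ G)\le C\delta+\Big(\sum_{j,\pm}\mathbb E_G\,\mu(G^{-1}E_j^\pm)^2\Big)^{1/2}\le C\delta+C\delta^{-v}\eta^{1/5}.$$

Taking $\delta=\eta^{1/(5v+5)}$ proves (a), uniformly in $U$.

**Including the target.** Let $P^\circ$ be the law of $(u,Z(\ell u))$ for uniform $u$, given $Z$. Conditionally on $U=u_0$, translation invariance shows that $(P,o_0)$ has the law of $\big(P^\circ,(u_0,Z(\ell u_0))\big)$. Averaging over $u_0$ yields

$$\text{the conditional law of }o_0\text{ given }P\text{ is }P. \tag{4}$$

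Write $A_o$ for the section of $A$ at first argument $o$. The probability in (b) equals $\mathbb E\,\hat P^k(A_{o_0})$. By (4), $\mathbb E\,P^k(A_{o_0})=\mathbb E\,P^{k+1}(A)$. Part (a) is uniform in the parameter, so it bounds the difference. This proves (b).

**The ergodic limit.** If $E_1\subset[0,1]^d$ is a rectangle and $E_2\subset\mathbb R^{p+1}$ is Borel, the mean ergodic theorem gives $P(E_1\times E_2)\to P_\infty(E_1\times E_2)$ in $L^1$. Since $\mathbb E P=P_\infty$, approximation by finite unions of such products extends this convergence to every Borel set. Lemma A.1, applied to $P_\infty$, makes it uniform over any tame family. The telescoping identity (3), for $P$ and $P_\infty$, then gives $\mathbb E P^{k+1}(A)\to P_\infty^{k+1}(A)$. Together with (b), this proves (c). ∎

#### Proof of Theorem 2.2

Fix $\delta\in(0,1/2)$ and put $L=\lceil\delta^{-2}\rceil$. A *box* is a product of intervals of any type, including points and half-lines. Define three discrepancies.

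- $\Delta_0$ is the supremum of $|\hat P-P|$ over boxes in $\mathbb R^{q+1}$.
- $\Delta_1$ is the supremum of $|\hat P^k-P^k|$ over the events $\{g(z;\,\cdot\,;\theta)>t\}$, indexed by $z,\theta,t$.
- $\Delta_2$ is the supremum of $|\hat P-P|$ over the sets $\{(z,y):y-f(z)\le t\}$. Here $f$ is any average of $L$ trees, grown on arbitrary samples of size $k$ and clipped to an arbitrary common interval.

All three families are tame. Put

$$\Delta=k\Delta_0+\Delta_1+\Delta_2,\qquad\mathcal E=\{\Delta<\delta\}.$$

**An ideal forest.** Let $y_-$ and $y_+$ be the $\delta/k$ and $1-\delta/k$ quantiles of the response under $P$. Given $(Z,U)$, independently grow $L$ trees on samples from $P^k$. Clip them to $[y_-,y_+]$ and call their average $m^*$. Put

$$F^*(e)=P\{y-m^*(z)\le e\},\qquad R^*=Y(s_0)-m^*(z_0).$$

The conditional law of $m^*$ depends only on $P$. By (4), $R^*$ has distribution function $F^*$ given $(P,m^*)$. Hence, for $t\ge0$,

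$$\Pr\{F^*(R^*)\le t\}\le t,\qquad\Pr\{F^*(R^*-)\ge1-t\}\le t. \tag{5}$$

**Bounding the forest term.** Condition on $(Z,U)$ and suppose $\mathcal E$ holds. Since $\Delta_0<\delta/k$, both $\{y\le y_-\}$ and $\{y\ge y_+\}$ have positive $\hat P$-mass. Thus $[y_-,y_+]$ lies within the observed range, which has length $D$. Moreover,

$$\hat P\{y\notin[y_-,y_+]\}\le4\delta/k .$$

Fix $z$. By Assumption 3, clipping changes a tree grown on a sample from $\hat P^k$ with probability at most $4\delta$, and by at most $D$. Integrating tail probabilities over $[y_-,y_+]$ shows that the means of the clipped tree under $\hat P^k$ and $P^k$ differ by at most $\Delta_1D$. The conditional means of $\hat m(z)$ and $m^*(z)$ therefore differ by at most $5\delta D$. Their conditional standard deviations are at most $DB^{-1/2}$ and $\delta D$.

Singletons are boxes and $P$ has no atoms, so $\pi_i\le\Delta_0$. Site $i$ thus enters a given subsample with probability at most $\delta$. Also, $|\hat m^{(i)}-\hat m|$ is at most $D$ times the fraction of subsamples containing $i$. With $\beta=7\delta+B^{-1/2}$, we conclude that for every $z$ and $i$,

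$$\mathbb E\big[|\hat m(z)-m^*(z)|\,\big|\,Z,U\big]\le\beta D,\qquad \mathbb E\big[|\hat m^{(i)}(z_i)-m^*(z_i)|\,\big|\,Z,U\big]\le\beta D. \tag{6}$$

**Bounding the calibration term.** Set $b=\varepsilon D/2$ and

$$J=\sum_i\pi_i\mathbf 1\{|\hat m^{(i)}(z_i)-m^*(z_i)|>b\}+P\{|\hat m(z)-m^*(z)|>b\}+\mathbf 1\{|\hat m(z_0)-m^*(z_0)|>b\}.$$

By (6) and Markov's inequality, $\mathbb E[J\mid Z,U]\le6\beta/\varepsilon$ on $\mathcal E$. If $D=0$, then (6) gives $J=0$ almost surely. Put $u=(\beta/\varepsilon)^{1/2}$. We may assume $u<1$, since otherwise the bound (9) below is trivial. The event $\mathcal G=\mathcal E\cap\{J\le u\}$ satisfies

$$\Pr(\mathcal G^c)\le\Pr(\mathcal E^c)+6u .$$

On $\mathcal G$ we have $|\hat m(z_0)-m^*(z_0)|\le b$. Using $\Delta_2<\delta$, we also have, for all $e$,

$$F^*(e-b)-\delta-u\le\hat F(e)\le F^*(e+b)+\delta+u, \tag{7}$$

$$F(e-b)-u\le F^*(e)\le F(e+b)+u. \tag{8}$$

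Suppose $\mathcal G$ holds and $Y(s_0)$ lies above $I$. Then $R^*>\hat Q_{1-\alpha/2}+b$, and (7) gives

$$F^*(R^*-)\ge1-\alpha/2-\delta-u.$$

If instead $Y(s_0)$ lies below $I$, then $R^*+b<\hat Q_{\alpha/2}$, and (7) gives

$$F^*(R^*)\le\alpha/2+\delta+u.$$

Thus (5) proves (2), and (7) and (8) prove (1), with

$$\rho=2\delta+8\Big(\frac{7\delta+B^{-1/2}}{\varepsilon}\Big)^{1/2}+\frac{\mathbb E\Delta}{\delta}. \tag{9}$$

**Choice of parameters.** For (a), first take $\delta$ small and $B_0$ large. The three tame families are then fixed. Theorem 2.1(a) makes $\mathbb E\Delta$ uniformly small as $\eta\to0$.

For (b), Theorem 2.1(a) gives $\mathbb E\Delta_0\le C\eta^{\gamma_0}$, with constants depending only on $d$ and $p$. Lemma A.3 and (3) give $\Delta_1\le Ck^{3q+3}\Delta_0$. An average of $L$ trees is constant on the cells of a grid with at most $(Lk)^q$ cells, so $\Delta_2\le(Lk)^q\Delta_0$. Hence

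$$\mathbb E\Delta\le C(Lk)^{3q+3}\eta^{\gamma_0}.$$

Take $\gamma=\gamma_0/(15q+18)$ and $\delta=\eta^{2\gamma}$. If $\delta\ge1/2$, the claim is trivial for large $C$. Otherwise $Lk\le2\eta^{-5\gamma}$, so $\mathbb E\Delta/\delta\le C\eta^\gamma$. Substitution in (9) completes the proof. ∎

**Lemma A.1** *For each tame family $\{A_a\}$ there are $C$ and an integer $v\ge1$ with the following property. For every Borel probability measure $Q$ and every $\delta\in(0,1]$, there are at most $C\delta^{-2v}$ pairs of Borel sets $A^-\subset A^+$ with $Q(A^+\setminus A^-)\le\delta$, such that each $A_a$ lies between the members of some pair.*

*Proof.* The real exponential field is o-minimal [26], and o-minimal structures are distal. We use the following form of distality ([7, Theorem 21]; see [6, Section 2]). There are an integer $v$ and finitely many tame families $\Gamma_j(y_1,\dots,y_v)$ of subsets of the parameter space with this property:

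> For every finite set $H$ of at least two points, the parameter space is covered by sets $\Gamma_j(y_1,\dots,y_v)$, with all $y_i\in H$, on each of which $A_a\cap H$ does not depend on $a$.

The rest is the random sampling argument of [6, 8]. For a nonempty set $\Gamma$ in one of these families, define

$$A^-_\Gamma=\bigcap_{a\in\Gamma}A_a,\qquad A^+_\Gamma=\bigcup_{a\in\Gamma}A_a .$$

These sets form tame families and so are Borel. Let $H$ consist of two fixed points and $N$ independent draws from $Q$. Fix $j$ and a $v$-tuple of positions in this list, and condition on the points in those positions. If the resulting $\Gamma$ has $Q(A^+_\Gamma\setminus A^-_\Gamma)>\delta$, then this difference misses $H$ with probability at most $(1-\delta)^{N-v}$.

There are at most $C(N+2)^v$ such choices. Take $N=\lceil C'\delta^{-2}\rceil$, with $C'$ large enough that $C(N+2)^v(1-\delta)^{N-v}<1$ for all $\delta\in(0,1]$. Then, for some realization of $H$, every such difference that misses $H$ has mass at most $\delta$. For each member $\Gamma$ of the cover, $A^+_\Gamma\setminus A^-_\Gamma$ does miss $H$. These members supply the required pairs. ∎

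**Lemma A.2** *Let $\mu$ and $G$ be as in the proof of Theorem 2.1. For every Borel $E\subset\mathbb B_{2R}$,*

$$\mathbb E_G\,\mu(G^{-1}E)^2\le C\eta^{2/5},$$

*where $C$ depends only on $d$.*

*Proof.* Write $\hat\mu(\omega)=\int e^{i\omega\cdot u}\,d\mu(u)$, and let $\sigma(t)$ be the average of $|\hat\mu|^2$ over the sphere of radius $t$. Extend the integral over the translation $x$ to $\mathbb R^d$, apply Plancherel's theorem, and average over $\Theta$. This gives

$$\mathbb E_G\,\mu(G^{-1}E)^2\le\frac{(2\pi)^{-d}}{\operatorname{vol}\mathbb B_R}\int|\hat{\mathbf 1}_E(\omega)|^2\sigma(|\omega|)\,d\omega\le2^d\sup_t\sigma(t).$$

Since $|Tu-u|\le\eta$, we have $\sigma(t)\le t^2\eta^2$.

For large $t$, use

$$\sigma(t)=\iint\Omega(t|x-y|)\,d\mu(x)\,d\mu(y),$$

where $\Omega$ is the Fourier transform of the uniform law on the unit sphere. The standard Bessel estimate gives $|\Omega(t)|\le C\min(1,t^{-1/2})$ for $d\ge2$.

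Fix $y$. The points $u\in[0,1]^d$ within $2\eta$ of $y$ have volume at most $C\eta^d$. All other points satisfy $|Tu-y|\ge|u-y|/2$. Since $\int_{[0,1]^d}|u-y|^{-1/2}du\le C$, it follows that

$$\int|\Omega(t|x-y|)|\,d|\mu|(x)\le C(\eta^d+t^{-1/2}).$$

Thus $\sigma(t)\le C(\eta^d+t^{-1/2})$. Use the first bound for $t\le\eta^{-4/5}$ and the second otherwise. ∎

**Lemma A.3** *For CART, fix a prediction point $z$, a threshold $t$, the seed, and all but one of the $k$ observations. The set of values $(x,y)\in\mathbb R^q\times\mathbb R$ of the remaining observation for which the prediction at $z$ exceeds $t$ is a disjoint union of at most $C k^{3q+2}$ boxes, where $C$ depends only on $q$.*

*Proof.* On coordinate axis $j$, mark $\xi$ and $2z^{(j)}-\xi$ for each value $\xi$ taken in that coordinate by the other observations. The marks and the open intervals between them divide $\mathbb R^q$ into at most $(4k)^q$ boxes. While $x$ stays in one box, the coordinatewise ordering of the observations is constant. So is the side of each candidate midpoint cut on which $z$ falls.

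Fix such a box. The observations in any node are exactly those in their bounding box, which is specified by $2q$ indices. There are therefore at most $k^{2q}$ possible nodes, each with at most $qk$ candidate cuts. The reduction in the sum of squares from a cut is a polynomial in $y$ of degree at most two.

Within each possible node, mark the roots of these polynomials and of their pairwise differences, ignoring those that vanish identically. The marks divide the $y$-axis into at most $Ck^{2q+2}$ points and intervals. On each piece, all splitting and stopping decisions are constant, and so is the set of observations in the leaf containing $z$. The prediction is then affine in $y$, so it exceeds $t$ on a possibly empty subinterval. ∎

### A.2 Proofs for Sections 3 and 4

#### Proof of Theorem 3.1

(a) Suppose the target and the $k_1+k_2$ observations are drawn independently from $P$. Their rescaled locations are uniform, so the determinant test fails with probability at most $\alpha/3$. Given the first $k_1$ draws, the target's absolute error strictly exceeds the other $k_2$ errors with probability at most $1/(k_2+1)\le\alpha/3$.

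The coverage event is semialgebraic and depends only on $d,r,\alpha$. Apply Theorem 2.1(b), choosing $\eta_0$ so that $C\eta_0^\gamma\le\alpha/3$.

(b) Condition on $U$ and the drawn indices, and suppose the determinant test passes. By Cramer's rule, each calibration error has the form $\sum_jb_jY(t_j)$, with $\sum_j|b_j|\le C$ and $|t_j-c|\le C\ell$. This functional annihilates polynomials of degree at most $r$. Taylor's theorem gives

$$\Big|\sum_jb_je^{i\omega\cdot t_j}\Big|\le C\min(1,\ell|\omega|)^{r+1}.$$

The error therefore has mean zero and variance at most

$$C\int\min(1,\ell|\omega|)^{2r+2}|\omega|^{-2\kappa-d}\,d\omega+C\tau^2\le C(\ell^{2\kappa}+\tau^2).$$

The integral converges because $0<\kappa<r+1$. Sum the expected absolute errors over the $k_2$ draws, and substitute $\ell=h/\eta_0$.

(c) We use a standard spectral argument (compare [25]). Take a smooth $\psi$, supported in the open unit ball, with $\psi(0)=1$. The function $\psi_0(s)=\psi((s-s_0)/h_0)$ equals one at the target and vanishes at all sites. For any coefficients $b_i$, Fourier inversion and the Cauchy–Schwarz inequality give

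$$1=\Big|\psi_0(s_0)-\sum_ib_i\psi_0(s_i)\Big|^2\le C\operatorname{Var}\Big(w(s_0)-\sum_ib_iw(s_i)\Big)\int|\hat\psi_0(\omega)|^2(1+|\omega|)^{2\kappa+d}\,d\omega .$$

The last integral is at most $Ch_0^{-2\kappa}$. Given the data, $Y(s_0)$ is therefore Gaussian with variance $\sigma_0^2\ge C^{-1}h_0^{2\kappa}+\tau^2$. Its density is at most $(2\pi\sigma_0^2)^{-1/2}$. Coverage $1-\alpha$ thus requires expected length at least $(1-\alpha)\sqrt{2\pi}\,\sigma_0$. ∎

#### Proof of Proposition 4.1

Write the three covariates as $X_0,X_1,X_2$, and let

$$\psi(t)=\big(1-\operatorname{dist}(t,\{0,1,2\})/\delta\big)_+ .$$

At $s$, the learner predicts $\psi\big(X_0(s)+X_1(s')+X_2(s'')\big)$, where $s'$ and $s''$ are the nearest and second nearest training sites, with ties broken by index.

Identify the plane with $\mathbb C$, and denote the two sites nearest to the target by $s_1$ and $s_2$. Set

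$$c_0=s_1-s_2,\qquad c_1=s_2-s_0,\qquad c_2=s_0-s_1 .$$

Then $\sum_jc_j=0$ and $\sum_jc_js_j=0$. Let $\phi$ be a uniform angle. Independently, let $(V_0,V_1,V_2)$ be uniform on the subgroup of $(\mathbb R/\mathbb Z)^3$ whose coordinates sum to zero. For $M>0$, define

$$Y\equiv0,\qquad X_j(s)=V_j+M\operatorname{Re}(e^{i\phi}c_js)\bmod1\ \in[0,1).$$

Translations are absorbed by $V$, because $\sum_jc_j=0$. Rotations are absorbed by $\phi$. So Assumption 1 holds. The sum $\sum_jX_j(s_j)$ is always an integer, and hence the prediction at $s_0$ equals one.

For distinct sites $t_0,t_1,t_2$, the quantity $\sum_jc_jt_j$ is an affine function of $s_0$ with slope $t_2-t_1\ne0$. Exclude the finitely many targets at which it vanishes for some triple and some choice of $s_1,s_2$. For any other target, $\operatorname{Re}(e^{i\phi}\sum_jc_jt_j)$ has a density. By the Riemann–Lebesgue lemma, $\sum_jX_j(t_j)$ modulo one tends in law to the uniform distribution as $M\to\infty$.

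There are finitely many triples, so for large $M$ every validation error is nonzero with probability at most $3\delta$. By Markov's inequality, the nonzero errors carry weight less than $\alpha/2$ with probability at least $1-6\delta/\alpha$. On that event both quantiles are zero. The interval is then $\{1\}$, which misses $Y(s_0)=0$. ∎

#### Proof of Corollary 4.2

Extend the map to a $\mathbb Z^d$-periodic function $f$. For $x$ uniform in $[0,1)^d$ and an independent uniform rotation $\Theta$, the field $Z(s)=f(x+\Theta s)$ satisfies Assumption 1. A fixed grid of the stated spacing satisfies Assumption 2 at every target, and only finitely many of its sites receive weight.

Apply the relevant theorem and average over $s_0$ uniform in one grid cell. Modulo $\mathbb Z^d$, the point $x+\Theta s_0$ is uniform and independent of $(\Theta,s_0)$. Seen from this point, the grid has uniform origin and orientation. The averaged coverage is therefore the expected covered fraction of the periodic map.

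The algorithms use only sites within $(\sqrt d+1)\ell$ of the target. The periodic extension thus matters only for targets within that distance of the boundary, and these have volume at most $2d(\sqrt d+1)\ell$. ∎
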